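# Average Cost Minimax Control against a Better Informed Opponent: Ergodicity, Uniform Value and Finite Horizon Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a zero-sum Markov game with a hidden Borel state, in which both players influence the transitions. The controller has finitely many actions and countably many signals. Her opponent observes these, and also has private actions and signals in arbitrary Borel spaces. Signals are generated by the current state and actions, independently of the next transition, and are otherwise unrestricted. We assume the one-step weighted ergodicity condition used by Gordienko, Minjárez-Sosa and Montes-de-Oca for completely observed processes, and a possibly unbounded cost dominated by the weight. We prove that the game has a uniform value $\rho$, independent of the initial information, and that the $n$-stage value stays at a bounded distance from $n\rho$. Repeating a solution of an $n$-stage problem gives an $O(1/n)$-optimal policy. In particular, Mertens' conjectures on repeated games, which are false in general, hold for finite games of this kind in which any two state-action triples have a common successor.

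**Key words.** Minimax control, partial observation, average cost, uniform value, ergodicity coefficient, finite horizon approximation.

## 1 INTRODUCTION

Average cost problems with unbounded costs become tractable when the transition law satisfies

$$\|p(\cdot|x,a)-p(\cdot|x',a')\|_v\le\beta\,[v(x)+v(x')] \tag{1}$$

for all state-action pairs. Here $\beta<1$, and $\|\cdot\|_v$ is the total variation norm with a weight $v$ that dominates the cost. Gordienko, Minjárez-Sosa and Montes-de-Oca (n.d.), cited below as GMM, used (1) to approximate optimal policies of a completely observed process by solutions of finite horizon problems. Among the intended applications they named unknown transition laws and robustness.

We study a demanding form of the robustness problem. The transition law is influenced at every stage by an opponent, the state is hidden from the controller, and the opponent knows at least as much as she does. The natural state of this problem is the controller's belief about the opponent's belief, and its dynamics need not satisfy (1). We nevertheless prove, for the model of Section 2, that condition (1) on the hidden process gives

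$$|V_n(\sigma)-n\rho|\le C\int v\,d\sigma ,\qquad n=1,2,\dots \tag{2}$$

Here $V_n(\sigma)$ is the $n$-stage value, and $\sigma$ is the joint law of the initial state and of the opponent's initial information. Both players can guarantee $\rho$ in the long run. The constant $C$ does not depend on the signal laws or on the sizes of the spaces.

For finite zero-sum repeated games, Mertens (1987) conjectured that $V_n/n$ converges and that a better informed player can guarantee the limit. Ziliotto (2016) disproved both statements. Earlier, Sorin (1984) had shown that a uniform value can fail to exist when one player is fully informed. The uniform value is known to exist when the less informed player has no control of the dynamics. See Rosenberg, Solan and Vieille (2004), Renault (2006, 2012), and Gensbittel, Oliu-Barton and Venel (2014). Li and Venel (2016) proved Mertens' conjectures for recursive games with a better informed player.

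Ergodicity hypotheses have been used when the players have the same information. Saha (2014) treated average payoff games with a common observation. Chatterjee, Lurie, Saona and Ziliotto (2026) obtained the uniform value of finite games with public actions and signals under a Doeblin condition on the belief process. They verified that condition for ergodic blind games and for games whose signal-indexed transition matrices are primitive. For one controller and a compact state space, Demirci, Kara and Yüksel (2023) solved the optimality equation under a joint contraction condition on the dynamics and the channel. In the present paper both players control the state, their information differs, the cost may be unbounded, and no positivity is required of the signals. We know of no earlier result for this combination, even for finite games.

The main step is a way for the opponent to reproduce an informational advantage that he was not given at the start. At one secret random time he discards his private history and invents another, drawn from the part of the desired law that is still missing. Later he removes the surplus by a rejection step. This yields an inequality of Harnack type for $V_n$, from which (2) follows.

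Several auxiliary ideas are borrowed. The splitting of private information is due to Aumann and Maschler (1995). Lemma 4 follows the scheme of Boyen and Koller (1998), in which observations do not increase a divergence and transitions contract it; see also McDonald and Yüksel (2020). Its determinant is related to the exterior products of Atar and Zeitouni (1997). The geometric mean of a discrepancy and a Lyapunov function comes from Hairer, Mattingly and Scheutzow (2011).

Sections 2 and 3 describe the model and the assumptions. Section 4 contains the lemmas and Section 5 the theorems. Section 6 shows that two of the hypotheses cannot be dropped, and gives an example with unbounded cost.

## 2 CONTROL MODEL

The state space $X$ is a Borel space. The controller, who minimizes, has a finite action set $A$. The opponent, who maximizes, has a Borel action space $B$. Public signals belong to a countable set $Y$, and private signals to a Borel space $Z$. We put $\mathcal K:=X\times A\times B$ and write $k=(x,a,b)$. The model is completed by a measurable cost $c:\mathcal K\to\mathbb R$ and stochastic kernels $p,q,q'$. We abbreviate $p(\cdot|k)$ to $p_k$.

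Stage $t=0,1,\dots$ proceeds as follows.

1. Signals $(y_t,z_t)$ are drawn from $q(\cdot|x_t)$.
2. The players choose $a_t$ and $b_t$ simultaneously. The cost is $c(k_t)$, where $k_t=(x_t,a_t,b_t)$.
3. Further signals $(y'_t,z'_t)$ are drawn from $q'(\cdot|k_t)$.
4. The state $x_{t+1}$ is drawn from $p(\cdot|k_t)$.

Each draw depends on the past only through the indicated arguments. The controller observes $y_t,a_t,y_t'$. The opponent observes these and also $z_t,b_t,z_t'$. Costs need not be observed. The private signal $z_t$ may be void, or it may be the state itself.

An *information structure*, or simply a *structure*, is a finite measure $\sigma$ on $I\times X$, where $I$ is a Borel space of *types*. Its mass is denoted by $|\sigma|$. When $|\sigma|=1$, the pair $(i,x_0)$ is drawn from $\sigma$ and the opponent learns $i$. For other masses, expectations are extended by homogeneity.

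A *public history* of length $t$ is a sequence $h=(y_s,a_s,y'_s)_{s<t}$. A *private history* is an element $(i,(z_s,b_s,z'_s)_{s<t})$ of $I_t:=I\times(Z\times B\times Z)^t$.

A pure policy $f$ of the controller assigns an action to each pair $(h,y)$. These policies form a compact metrizable space $F$. We write $H_t(f)$ for the set of public histories of length $t$ consistent with $f$. A *policy* $\pi$ is a probability measure on $F$.

A *strategy* $\psi$ of the opponent draws $b_t$ from a stochastic kernel given both histories and $(y_t,z_t)$. He may also use private lotteries and remember their outcomes. Since he has perfect recall, this produces no new laws of the play (Aumann (1964)).

Define

$$J_n(\sigma,\pi,\psi):=E_\sigma^{\pi,\psi}\sum_{t=0}^{n-1}c(k_t),\qquad V_n(\sigma):=\sup_\psi\inf_{f\in F}J_n(\sigma,f,\psi), \tag{3}$$

with $V_0:=0$. A number $\rho$ is the *uniform value* for a probability structure $\sigma$ if for every $\eta>0$ there are $\pi_*,\psi_*$ and $n_0$ such that

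$$J_n(\sigma,\pi_*,\psi)\le n(\rho+\eta),\qquad J_n(\sigma,\pi,\psi_*)\ge n(\rho-\eta)$$

for all $n\ge n_0$, $\pi$ and $\psi$.

## 3 ASSUMPTIONS

Let $v:X\to[1,\infty)$ be measurable. For a signed measure $\mu$ we write $\mu(g):=\int g\,d\mu$ and $\|\mu\|_v:=\sup_{|g|\le v}|\mu(g)|$. Functions on $X$ are also regarded as functions on products having $X$ as a factor. Only structures with $\sigma(v)<\infty$ are considered.

**Assumption 1.** $|c(x,a,b)|\le v(x)$ on $\mathcal K$.

**Assumption 2.** (a) For some $\beta\in(0,1)$ and all $k=(x,a,b)$, $k'=(x',a',b')$,

$$\|p_k-p_{k'}\|_v\le\beta\,[v(x)+v(x')]. \tag{4}$$

(b) $p_{k^*}(v)<\infty$ for some $k^*=(x^*,a^*,b^*)$.

With $\kappa:=\beta v(x^*)+p_{k^*}(v)\ge1$, Assumption 2 gives

$$p_k(v)\le\beta v(x)+\kappa. \tag{5}$$

Both assumptions are in force in Sections 4 and 5. The letter $C$ denotes finite constants that depend only on $\beta$ and $\kappa$ and may change from line to line.

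**Remark 1** Assumption 2 is Assumption 3 of GMM for the joint action $(a,b)$. For uncontrolled chains it goes back to Kartashov (1985). Nothing is assumed about $q$ and $q'$, and no continuity is required. Signals drawn jointly with the next state can be made part of that state, provided the joint kernel satisfies Assumption 2. Since $c$ may have either sign, the roles of minimizer and maximizer can be exchanged.

## 4 PRELIMINARIES

Let $p_k\wedge p_{k'}$ be the largest measure below both $p_k$ and $p_{k'}$. It is a kernel in $(k,k')$ because $X$ is a Borel space. Denote its mass by $\ell(k,k')$. We first pass to an equivalent weight for which (4) has a multiplicative form.

**Lemma 2** *There are constants $C_0$ and $\varepsilon\in(0,\frac14)$, depending only on $\beta$ and $\kappa$, and a measurable $u\ge1$ with $v/C_0\le u\le2v$, such that for all $k,k'$*

$$p_k(u)+p_{k'}(u)\le(1-2\varepsilon^2)[u(x)+u(x')]+2\varepsilon\,\ell(k,k'), \tag{6}$$

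$$p_k(u)\,p_{k'}(u)\le(1-2\varepsilon^2)\,u(x)u(x')+2\varepsilon\,\ell(k,k'). \tag{7}$$

**Proof.** Put

$$\zeta=\frac{1-\beta}{2\kappa},\qquad g=\frac{\zeta(1-\beta)}4,\qquad R=\frac{2\kappa}g,\qquad \phi=\min(v,R)+\zeta v .$$

Then $R\ge16$ and $1\le\phi\le2v$. Write $S=v(x)+v(x')$, $\Sigma=\phi(x)+\phi(x')$ and $\ell=\ell(k,k')$. We claim that

$$p_k(\phi)+p_{k'}(\phi)\le(1-g)\Sigma+2R\ell. \tag{8}$$

The measure $p_k+p_{k'}$ is the sum of the variation of $p_k-p_{k'}$ and of $2(p_k\wedge p_{k'})$. By (4), its integral of $\min(v,R)$ is at most $\beta S+2R\ell$. If $S\le R$, then $\Sigma=(1+\zeta)S$, and by (5) the left side of (8) is at most

$$\beta\Sigma+(1-\beta)+2R\ell\le\tfrac{1+\beta}2\Sigma+2R\ell.$$

If $S>R$, use $p_k(\min(v,R))\le\min(v(x),R)+\kappa$ and (5). The left side is then at most

$$\Sigma+4\kappa-4gS\le\Sigma-2gS\le(1-g)\Sigma.$$

This proves (8).

Now let $s=g/(4R^2)$, $\varepsilon=sR$, $u=1+s\phi$ and $C_0=1/(s\zeta)$. Then $gs=4\varepsilon^2$ and $u\le2\phi$, so (8) implies (6).

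Taking $k=k'$ in (8) gives $p_k(\phi)\le(1-g)\phi(x)+R$. Hence

$$p_k(\phi)p_{k'}(\phi)\le(1-g)\phi(x)\phi(x')+R^2\Sigma.$$

Expanding the product and using (8) and $s^2R^2=gs/4$, we obtain

$$p_k(u)p_{k'}(u)\le u(x)u(x')-\tfrac g2[u(x)u(x')-1]+2\varepsilon\ell .$$

Since $u(x)u(x')\ge1+2s$, the bracket is at least $s\,u(x)u(x')$. This gives (7). ■

From now on $\|\cdot\|:=\|\cdot\|_u$ and $\gamma:=\sqrt{1-\varepsilon^2}$. Thus $\|\sigma\|=\sigma(u)\ge|\sigma|$ for a positive measure. For a measure $\delta$ on $I\times\mathcal K$, define $\delta P(di,dx'):=\int_{\mathcal K}\delta(di,dk)\,p_k(dx')$. By (5), $\|\delta P\|\le C\|\delta\|$.

Fix a strategy $\psi$ and a public history $h$ of length $t$. Let the controller play the actions listed in $h$, and restrict the law of the play to the event that the public signals are those of $h$. We use two marginals of this unnormalized law:

- $\sigma^h$, on $I_t\times X$, describes the private history and $x_t$;
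- $\hat\sigma^h$, on $I_t\times\mathcal K$, describes the private history and $k_{t-1}$, for $t\ge1$.

Thus $\sigma^h=\hat\sigma^hP$ is again a structure. Both measures arise from $\sigma^{h^-}$, where $h^-$ is the parent of $h$, by positive linear maps that depend only on $\psi$ and $h$. Applying these maps to another measure will be called *propagating* it.

By (6) with $k=k'$, for every $f$,

$$\sum_{h\in H_t(f)}|\sigma^h|=|\sigma|,\qquad \sum_{h\in H_t(f)}\|\sigma^h\|\le(1-2\varepsilon^2)^t\|\sigma\|+\frac{|\sigma|}{2\varepsilon}\le C\|\sigma\|. \tag{9}$$

The last bound extends to signed measures by the Jordan decomposition. For $h'\in H_{t-1}(f)$ we also have

$$\sum_{h\in H_t(f),\ h^-=h'}\|\hat\sigma^h\|=\|\sigma^{h'}\|. \tag{10}$$

These relations hold for any measure propagated from any history.

**Lemma 3** *(a) $V_n$ is positively homogeneous, and $|V_n(\sigma)-V_n(\tau)|\le Cn\|\sigma-\tau\|$ for structures with the same type space.*

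*(b) If $\sigma'$ is obtained by passing the type of $\sigma$ through a stochastic kernel, then $V_n(\sigma')\le V_n(\sigma)$.*

*(c) If $w:I\to[0,1]$ is measurable, then $V_n(\sigma)\ge V_n(w\sigma)+V_n((1-w)\sigma)$.*

*(d) For $t\le n$,*

$$V_n(\sigma)=\sup_\psi\inf_f\Big\{J_t(\sigma,f,\psi)+\sum_{h\in H_t(f)}V_{n-t}(\sigma^h)\Big\}. \tag{11}$$

*(e) $V_n(\sigma)=\min_\pi\sup_\psi J_n(\sigma,\pi,\psi)$.*

**Proof.** Part (a) follows from (9) and the linearity of $J_n$ in $\sigma$. For (b), the opponent applies the kernel himself. For (c), he tosses a coin with success probability $w(i)$ and follows a strategy for $w\sigma$ or for $(1-w)\sigma$ accordingly.

For (d), fix $\psi$. The controller can choose her continuations after different histories separately, and the continuation of $\psi$ after $h$ is a strategy for $\sigma^h$. This gives "$\le$". For the converse, attach to the countably many histories nearly optimal continuations whose errors have an arbitrarily small sum.

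For (e), $J_n(\sigma,f,\psi)$ is an absolutely convergent linear combination of the indicators of the events $h\in H_t(f)$, $t\le n$. It is therefore continuous in $f$. We use the following form of the minimax theorem:

(M) If $\mathcal G$ is a convex set of continuous functions on $F$, each with minimum at most $0$, then some policy $\pi$ satisfies $\int g\,d\pi\le0$ for all $g\in\mathcal G$.

It follows by separating $\mathcal G$ from the open cone of strictly positive functions. Apply (M) to the functions $J_n(\sigma,\cdot,\psi)-V_n(\sigma)$, which form a convex set because the opponent can randomize. ■

The next lemma says that a dominated structure can eventually be extracted from the dominating one by a coin toss that uses only the opponent's information.

**Lemma 4** *Let $\lambda\le\tau$ be structures. For all $\psi$, $f$ and $T$ there are measurable functions $w_h:I_T\to[0,1]$ such that*

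$$\sum_{h\in H_T(f)}\|\lambda^h-w_h\tau^h\|\le\gamma^T\|\tau\|.$$

**Proof.** For a probability $\mu$ with $\mu(u)<\infty$ and a function $\vartheta$ with values in $[0,1]$, define $\Delta(\mu,\vartheta)\ge0$ by

$$\Delta(\mu,\vartheta)^2=\mu(u)\mu(u\vartheta^2)-\mu(u\vartheta)^2=\tfrac12\iint u(k)u(k')[\vartheta(k)-\vartheta(k')]^2\,\mu(dk)\mu(dk').$$

Suppose that $\mu$ is on $\mathcal K$. Put $\mu_1=\int p_k\,\mu(dk)$, and let $\vartheta_1$ be the density of $\int\vartheta(k)p_k\,\mu(dk)$ with respect to $\mu_1$. We first show that

$$\Delta(\mu_1,\vartheta_1)\le\gamma\,\Delta(\mu,\vartheta). \tag{12}$$

Let

$$N_{kk'}=p_k\otimes p_{k'}-(p_k\wedge p_{k'})\otimes(p_k\wedge p_{k'}).$$

This is a positive measure on $X\times X$. By (7) and $2\varepsilon\ell-\ell^2\le\varepsilon^2$,

$$N_{kk'}(u\otimes u)\le\gamma^2u(x)u(x').$$

Write $\Phi(x,x')=\vartheta_1(x)-\vartheta_1(x')$. Then

$$\Phi\cdot(\mu_1\otimes\mu_1)=\iint[\vartheta(k)-\vartheta(k')]\,N_{kk'}\,\mu(dk)\mu(dk').$$

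Indeed, this holds with $p_k\otimes p_{k'}$ in place of $N_{kk'}$, and the subtracted term contributes zero because it is symmetric in $(k,k')$. Integrate $(u\otimes u)\Phi$ against both sides. The Cauchy–Schwarz inequality and $N_{kk'}\le p_k\otimes p_{k'}$ give

$$2\Delta(\mu_1,\vartheta_1)^2\le[2\gamma^2\Delta(\mu,\vartheta)^2]^{1/2}\,[2\Delta(\mu_1,\vartheta_1)^2]^{1/2},$$

which is (12).

We may assume $|\tau|=1$, and we consider the play started from $\tau$. Let $\mathcal F_t$ be generated by the public and private histories of length $t$. Put $\vartheta_0=(d\lambda/d\tau)(i,x_0)$ and $\vartheta_t=E[\vartheta_0|\mathcal F_t,x_t]$. On the public history $h$, $\vartheta_t$ is the density $d\lambda^h/d\tau^h$.

Given $(\mathcal F_t,x_t)$, everything drawn in stage $t$ is independent of $\vartheta_0$. Hence $\vartheta_{t+1}=E[\vartheta_t|\mathcal F_{t+1},x_{t+1}]$. Define

$$Q_t=u(x_t)\begin{pmatrix}1&\vartheta_t\\ \vartheta_t&\vartheta_t^2\end{pmatrix},\qquad \Delta_t=\sqrt{\det E[Q_t|\mathcal F_t]} .$$

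Applying (12) to the conditional law of $k_t$ given $\mathcal F_{t+1}$, we get

$$\Delta_{t+1}\le\gamma\sqrt{\det E[Q_t|\mathcal F_{t+1}]}.$$

The function $\sqrt{\det}$ is concave on positive semidefinite $2\times2$ matrices. Jensen's inequality therefore gives $E\Delta_{t+1}\le\gamma E\Delta_t$. Since $E\Delta_0\le\|\tau\|$, we have $E\Delta_T\le\gamma^T\|\tau\|$.

Finally, take $w=E[u(x_T)\vartheta_T|\mathcal F_T]/E[u(x_T)|\mathcal F_T]$. The conditional Cauchy–Schwarz inequality gives $E[u(x_T)|\vartheta_T-w|]\le E\Delta_T$, which is the assertion. ■

To apply Lemma 4 we must first create domination. Let $\delta$ and $\tau$ be nonzero measures on $I\times\mathcal K$ and $I'\times\mathcal K$. Let $\mu$ be the normalized $I$-marginal of $\delta$, and let $\nu$ be the $X$-marginal of $\tau P$. Define a measure on $I\times X$ by

$$\Omega(di,dx'):=\iint\delta(di,dk)\,\tau(I'\times dk')\,(p_k\wedge p_{k'})(dx').$$

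It satisfies

$$\Omega\le|\tau|\,\delta P,\qquad\Omega\le|\delta|\,\mu\otimes\nu,\qquad|\Omega|=\iint\ell\,d\delta\,d\tau. \tag{13}$$

**Lemma 5** *Let $\delta,\tau$ be measures of finite norm on $I\times\mathcal K$, let $\nu$ be the $X$-marginal of $\tau P$, and let $\theta>0$. There are a probability $\mu$ on $I$ and a measure $\delta'$ with*

$$0\le\delta'\le\delta P\le\delta'+\theta\,\mu\otimes\nu ,$$

*such that $4\|\delta\|\le\theta\|\tau\|$ implies $\|\delta'\|\,\|\tau P\|\le\gamma^2\|\delta\|\,\|\tau\|$.*

**Proof.** If $\delta$ or $\tau$ vanishes, take $\delta'=\delta P$ and any $\mu$. Otherwise take $\mu$ and $\Omega$ as above, and put

$$s=\min(1,\theta|\tau|/|\delta|),\qquad \delta'=\delta P-s\,\Omega/|\tau|.$$

The inequalities between measures follow from (13). Integrating (7) and using $u\ge1$ gives

$$\|\delta'\|\,\|\tau P\|\le(1-2\varepsilon^2)\|\delta\|\,\|\tau\|+(2\varepsilon-s)|\Omega|.$$

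This suffices if $s\ge2\varepsilon$. Otherwise $|\tau|<2\varepsilon|\delta|/\theta$, and the hypothesis $4\|\delta\|\le\theta\|\tau\|$ yields

$$2\varepsilon|\Omega|\le2\varepsilon|\delta|\,|\tau|\le4\varepsilon^2|\delta|^2/\theta\le\varepsilon^2\|\delta\|\,\|\tau\|.\qquad■$$

We can now show how an opponent who starts from $\tau$ imitates a play started from $\sigma$.

**Lemma 6** *Let $\sigma,\tau$ be structures with the same type space. Fix a strategy $\psi$, a number $r>0$ and an integer $T\ge1$. Put*

$$D=\|\sigma-\tau\|,\qquad U=\|\sigma\|+\|\tau\|,\qquad\Theta=r\sum_{t=1}^T\gamma^t .$$

*There are structures $\chi_h$ on $I_{2T}\times X$, indexed by the public histories of length $2T$, with the following properties. All sums are restricted to $H_{2T}(f)$.*

*(i) For $n\ge2T$,*

$$(1+\Theta)V_n(\tau)\ge\inf_f\Big\{J_{2T}(\tau,f,\psi)+\sum_hV_{n-2T}(\chi_h)\Big\}-CTrU.$$

*(ii) For every $f$, $\ \sum_h|\chi_h|=(1+\Theta)|\tau|$ and $\sum_h\|\chi_h-\tau^h\|\le CrU$.*

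*(iii) For every $f$ there are a set $\mathcal E\subset H_{2T}(f)$ and measurable functions $w_h:I_{2T}\to[0,1]$ such that*

$$\sum_{h\in\mathcal E}\|\tau^h\|\le C\sqrt{DU/r}, \tag{14}$$

$$\sum_{h\notin\mathcal E}\|\sigma^h-w_h\chi_h\|\le C(1+r)\gamma^TU. \tag{15}$$

**Proof.** *Construction.* Put $\theta_t=r\gamma^t$. At the empty history let $\chi_\emptyset=\tau$ and $\delta_\emptyset=(\sigma-\tau)^+$.

Let $h$ have length $t$, with $1\le t\le T$. Propagate $\delta_{h^-}$ to a measure $\hat\delta_h$ on $I_t\times\mathcal K$. Apply Lemma 5 to $(\hat\delta_h,\hat\tau^h,\theta_t)$, and call the resulting measures $\mu_h$ and $\delta_h$. Let $\nu_h$ be the $X$-marginal of $\tau^h$. Define $\chi_h$ as the propagated measure $\chi_{h^-}$ plus $\theta_t\,\mu_h\otimes\nu_h$.

For lengths greater than $T$, define $\chi_h$ by propagation alone. The construction does not involve $f$. By induction and Lemma 5,

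$$\sigma^h\le\chi_h+\delta_h\qquad\text{for histories of length at most }T. \tag{16}$$

*Proof of (i) and (ii).* Start the game from $(1+\Theta)\tau$. The opponent secretly draws $t^*\in\{0,1,\dots,T\}$ with probabilities proportional to $1,\theta_1,\dots,\theta_T$.

- If $t^*=0$, he follows $\psi$.
- If $t^*=t\ge1$, he follows $\psi$ for $t$ stages. Having observed the public history $h$, he replaces his private history by an independent draw from $\mu_h$. He then follows $\psi$ as though the invented history were true.

The event $t^*=t\ge1$ contributes $\theta_t\tau^h$ just before the replacement and $\theta_t\,\mu_h\otimes\nu_h$ just after it. So for histories of length at least $T$, the private history he is using and the state have joint measure $\chi_h$.

The event $t^*=0$ contributes exactly $\tau^h$ to this measure, and $J_{2T}(\tau,f,\psi)$ to the cost. The other events have total initial norm $\Theta\|\tau\|\le CrU$. By (9), they contribute at most $CrU$ to the norm at any time, and at most $CTrU$ in absolute value to the cost of the first $2T$ stages. This proves (ii). Lemma 3(b) and (d) give (i).

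*Proof of (iii).* Call a history $h$ of length $t\in\{1,\dots,T\}$ *bad* if $4\|\hat\delta_h\|>\theta_t\|\hat\tau^h\|$. Call a history *clean* if none of its prefixes, itself included, is bad. Let $\mathcal E$ consist of the members of $H_{2T}(f)$ that are not clean. For $t\le T$ put

$$S_t=\sum_{h\in H_t(f)\text{ clean}}\sqrt{\|\delta_h\|\,\|\tau^h\|}.$$

By (10) and the Cauchy–Schwarz inequality,

$$\sum_{h\in H_t(f),\ h^-\text{ clean}}\sqrt{\|\hat\delta_h\|\,\|\hat\tau^h\|}\le S_{t-1}.$$

Lemma 5 then gives $S_t\le\gamma S_{t-1}$. Hence $S_t\le\gamma^t\sqrt{DU}$.

A bad history of length $t$ satisfies $\|\hat\tau^h\|\le2\theta_t^{-1/2}(\|\hat\delta_h\|\,\|\hat\tau^h\|)^{1/2}$. The sum of $\|\hat\tau^h\|$ over all bad histories that are consistent with $f$ and have a clean parent is therefore at most

$$\sum_{t=1}^T2(r\gamma^t)^{-1/2}\gamma^{t-1}\sqrt{DU}\le C\sqrt{DU/r}.$$

Every member of $\mathcal E$ extends exactly one of these histories, so (9) gives (14).

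For a clean $h\in H_T(f)$ let $\lambda_h=\sigma^h\wedge\chi_h$. By (16),

$$\|\sigma^h-\lambda_h\|\le\|\delta_h\|\le C\|\hat\delta_h\|\le Cr\gamma^T\|\hat\tau^h\|.$$

After propagation to time $2T$, these differences have total norm at most $Cr\gamma^TU$. Apply Lemma 4 to each pair $\lambda_h\le\chi_h$ for the remaining $T$ stages. The resulting errors sum to at most

$$\gamma^T\sum_{h\in H_T(f)}\|\chi_h\|\le C(1+r)\gamma^TU.$$

Adding the two errors proves (15). ■

## 5 MAIN RESULTS

The first theorem shows that the initial state and the opponent's initial information change the total value by a bounded amount, however long the game is.

**Theorem 7** *Let the model of Section 2 satisfy Assumptions 1 and 2. There are a number $\rho$ and a constant $d$, the latter depending only on $\beta$ and $\kappa$, such that*

$$|V_n(\sigma)-n\rho|\le d\,\sigma(v) \tag{17}$$

*for every $n$ and every probability structure $\sigma$.*

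**Proof.** *Step 1. Centering.* Let $K=(C_0+1)/(2\varepsilon^2)$. Taking extrema over all probability structures, define

$$\underline V_n=\inf_\sigma[V_n(\sigma)+K\|\sigma\|],\qquad\overline V_n=\sup_\sigma[V_n(\sigma)-K\|\sigma\|],\qquad M_n=\overline V_n-\underline V_n .$$

By (9), $|V_n(\sigma)|\le(K-1)\|\sigma\|+Cn$. The structure $\sigma_0$ with a single type and state law $p_{k^*}$ has $\|\sigma_0\|\le2\kappa$. So both extrema are finite, and they can be restricted to structures with $\|\sigma\|\le C(n+1)$. For such structures (9) gives $|V_{n+1}(\sigma)-V_n(\sigma)|\le C$. Consequently

$$|\underline V_n|\le C(n+1),\qquad|\underline V_{n+1}-\underline V_n|\le C. \tag{18}$$

Fix $N$ and put $M=\max(1,M_0,\dots,M_N)$. Our aim is to bound $M$ independently of $N$. Let

$$G_n(\sigma)=V_n(\sigma)-\underline V_n|\sigma|.$$

For $n\le N$ and every structure,

$$-K\|\sigma\|\le G_n(\sigma)\le M|\sigma|+K\|\sigma\|. \tag{19}$$

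Take $\sigma,\tau,r,T$ as in Lemma 6, with $U>0$ and $2T\le n\le N$, and put $m=n-2T$. Choose $\psi$ within $rU$ of the supremum in (11) for $\sigma$ and $t=2T$. Then choose $f$ within $rU$ of the infimum in Lemma 6(i). Subtract the two inequalities and apply Lemma 3(c) to each $\chi_h$, setting $w_h=0$ on $\mathcal E$.

The costs $J_{2T}(\sigma,f,\psi)$ and $J_{2T}(\tau,f,\psi)$ differ by at most $CTD$. Passing from $V$ to $G$ adds the term $(\underline V_m-\underline V_n)(|\sigma|-(1+\Theta)|\tau|)$, which is at most $CT(D+rU)$ by (18). We obtain

$$G_n(\sigma)-(1+\Theta)G_n(\tau)\le CT(D+rU)+R_1+R_2+R_3, \tag{20}$$

where

$$R_1=\sum_{h\in\mathcal E}G_m(\sigma^h),\qquad R_2=-\sum_hG_m((1-w_h)\chi_h),$$

$$R_3=\sum_{h\notin\mathcal E}[G_m(\sigma^h)-G_m(w_h\chi_h)].$$

We use (20) twice, first with $r$ small and then with $r$ large.

*Step 2. Hölder continuity.* Let $L$ be the least constant such that

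$$G_n(\sigma)-G_n(\tau)\le L\,\|\sigma-\tau\|^{1/4}(\|\sigma\|+\|\tau\|)^{3/4}$$

for all $n\le N$ and all structures with a common type space. It is finite by Lemma 3(a) and (18). Hölder's inequality, (9), (15) and Lemma 6(ii) give

$$R_3\le C_1L(1+r)\gamma^{T/4}U, \tag{21}$$

where $C_1\ge1$ depends only on $\beta$ and $\kappa$. We show that $L\le CM$.

By homogeneity we may assume $U=1$ and $0<D\le1$. Take $r=D^{1/3}$, and let $T$ be the least positive integer with $4C_1\gamma^{T/4}\le D^{1/4}$. Then $\gamma^T\le D$ and $T\le C(1+\log(1/D))$.

If $n<2T$, Lemma 3(a) and (18) give $G_n(\sigma)-G_n(\tau)\le CTD\le CD^{1/4}$.

Let $n\ge2T$. By (9) and Lemma 6(ii),

$$\sum_h\|\sigma^h-\tau^h\|\le CD,\qquad\sum_h\|\chi_h-\tau^h\|\le CD^{1/3}.$$

Together with (14), these bounds give $\sum_{h\in\mathcal E}(\|\sigma^h\|+\|\chi_h\|)\le CD^{1/3}$. Together with (15), they give

$$\sum_{h\notin\mathcal E}\|(1-w_h)\chi_h\|\le\sum_{h\notin\mathcal E}\big(\|\chi_h-\sigma^h\|+\|\sigma^h-w_h\chi_h\|\big)\le CD^{1/3}.$$

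By (19), each of $R_1$, $R_2$ and $\Theta G_n(\tau)$ is at most $CMD^{1/3}$. By (21), $R_3\le\frac12LD^{1/4}$. Thus (20) yields

$$G_n(\sigma)-G_n(\tau)\le CMTD^{1/3}+\tfrac12LD^{1/4}\le(CM+\tfrac12L)D^{1/4}.$$

It follows that $L\le CM+L/2$, and so $L\le CM$.

*Step 3. A Harnack inequality.* Let $\sigma,\tau$ be probability structures with the same type space, and let $0<\eta<1$. Take $r=\eta^{-2}$ and the least $T$ with $(1+r)\gamma^{T/4}\le\eta$. Below, $C_\eta$ may also depend on $\eta$. We claim that for $n\le N$

$$G_n(\sigma)\le(1+\Theta)G_n(\tau)+M\,|(\sigma-\tau)^+|+(C\eta M+C_\eta)U. \tag{22}$$

For $n<2T$ this holds because $|G_n(\sigma)|+|G_n(\tau)|\le C_\eta U$.

Let $n\ge2T$. Propagating $\sigma\le\tau+(\sigma-\tau)^+$ and using (14) with $D\le U$, we get

$$\sum_{h\in\mathcal E}|\sigma^h|\le|(\sigma-\tau)^+|+C\eta U.$$

Hence (19) gives

$$R_1\le M|(\sigma-\tau)^+|+C\eta MU+CU.$$

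The lower bound in (19) does not contain $M$, so $R_2\le C_\eta U$. Step 2 and (21) give $R_3\le C\eta MU$. Substitution in (20) proves (22).

*Step 4. The bound on $M$.* Suppose $M>1$. Since $M_0<0$, there is $n\in\{1,\dots,N\}$ with $M=M_n\ge M_{n-1}$.

Choose probability structures $\sigma$ and $\tau$ that nearly attain $\overline V_n$ and $\underline V_n$. By (11) with $t=1$, we can choose first-stage plays in these two games, separately, so that

$$\begin{aligned}
\overline V_n-\tfrac12&\le\sigma(v)-K\|\sigma\|+\sum_hV_{n-1}(\sigma^h),\\
\underline V_n+\tfrac12&\ge-\tau(v)+K\|\tau\|+\sum_{h'}V_{n-1}(\tau^{h'}).
\end{aligned}\tag{23}$$

Here $h$ and $h'$ run over the public histories of length one in the two plays. Let $\Lambda$ be the expectation of $\ell(k_0,k_0')$, where $k_0$ and $k_0'$ are drawn independently from these plays. With $U=\|\sigma\|+\|\tau\|$, inequality (6) gives

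$$\sum_h\|\sigma^h\|+\sum_{h'}\|\tau^{h'}\|\le(1-2\varepsilon^2)U+2\varepsilon\Lambda.$$

Subtract the lines of (23), and use the definitions of $\overline V_{n-1}$, $\underline V_{n-1}$ and $K$. The result is

$$M_n-1\le M_{n-1}-U+2\varepsilon K\Lambda.$$

Thus $2\le U\le1+2\varepsilon K\Lambda$. Since $\Lambda\le1$, we conclude that

$$U\le C,\qquad\Lambda\ge1/(2\varepsilon K). \tag{24}$$

From (18), (23) and (24),

$$\sum_hG_{n-1}(\sigma^h)\ge M-C,\qquad\sum_{h'}G_{n-1}(\tau^{h'})\le C.$$

For each pair $(h,h')$ with nonzero masses, let $\sigma'=\sigma^h/|\sigma^h|$. Let $\tau'$ be the product of the type law of $\sigma'$ and the normalized state marginal of $\tau^{h'}$. Lemma 3(b) gives $G_{n-1}(\tau')\le G_{n-1}(\tau^{h'})/|\tau^{h'}|$.

Let $\Omega_{hh'}$ be the measure in (13) for the pair $(\hat\sigma^h,\hat\tau^{h'})$. After division by $|\sigma^h|\,|\tau^{h'}|$, it lies below both $\sigma'$ and $\tau'$. Therefore

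$$|(\sigma'-\tau')^+|\le1-\frac{|\Omega_{hh'}|}{|\sigma^h|\,|\tau^{h'}|},\qquad\sum_{h,h'}|\Omega_{hh'}|=\Lambda.$$

Apply (22) at horizon $n-1$ to $(\sigma',\tau')$, multiply by $|\sigma^h|\,|\tau^{h'}|$, and sum. This gives

$$M\le(1-\Lambda)M+C\eta M+C_\eta.$$

By (24), we can choose $\eta$, depending only on $\beta$ and $\kappa$, with $C\eta\le\Lambda/2$. Hence $M\le C$, for every $N$.

*Step 5. The constant $\rho$.* Put $s_n=V_n(\sigma_0)$. Step 4 shows that

$$\big|V_n(\sigma)-s_n|\sigma|\big|\le C\|\sigma\|$$

for all $n$ and all structures. Inserting this in (11) and using (9) gives $|s_{n+m}-s_n-s_m|\le C$. So $s_n+C$ is subadditive and $s_n-C$ is superadditive. Therefore $\rho=\lim s_n/n$ exists and $|s_n-n\rho|\le C$. Since $u\le2v$, inequality (17) follows. ■

We now turn to policies. Write $J_n(x,\pi,\psi)$ when the initial state is $x$. Let $\pi_n$ be any solution of the $n$-stage problem

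$$\min_\pi\ \sup_{x,\psi}\ [J_n(x,\pi,\psi)-d\,v(x)]. \tag{25}$$

A solution exists because the objective is lower semicontinuous on the weakly compact set of policies. Let $\pi_n^\infty$ be the policy that restarts $\pi_n$ every $n$ stages, with fresh randomization and no memory of earlier blocks.

**Theorem 8** *Let the model of Section 2 satisfy Assumptions 1 and 2, and let $\sigma$ be any probability structure.*

*(a) For every $n\ge1$ and every $\psi$,*

$$\limsup_{t\to\infty}J_t(\sigma,\pi_n^\infty,\psi)/t\le\rho+\frac{d\kappa}{(1-\beta)n}.$$

*(b) There is a policy $\pi_*$, independent of $\sigma$, such that for all $t$ and $\psi$*

$$J_t(\sigma,\pi_*,\psi)\le t\rho+C\sigma(v).$$

*(c) There is a strategy $\psi_*$ such that for all $t\ge1$ and $\pi$*

$$J_t(\sigma,\pi,\psi_*)\ge t\rho-C\sigma(v)\log(t+1).$$

*In particular, $\rho$ is the uniform value for every $\sigma$.*

**Proof.** Consider the functions $J_n(\sigma,\cdot,\psi)-n\rho-d\,\sigma(v)$ on $F$, where $\sigma$ ranges over all probability structures and $\psi$ over all strategies. They form a convex set, since type spaces can be joined by disjoint union. By Theorem 7, each has minimum at most $0$. So (M) shows that the value of (25) is at most $n\rho$. Conditioning on the initial type and state gives

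$$J_n(\sigma,\pi_n,\psi)\le n\rho+d\,\sigma(v)\qquad\text{for all such }\sigma,\psi. \tag{26}$$

(a) At time $jn$, regard everything the opponent knows as his type. This type and the state are independent of the controller's fresh randomization. By (26), the next block costs at most $n\rho+d\,Ev(x_{jn})$. By (5), $\limsup_t Ev(x_t)\le\kappa/(1-\beta)$, and an incomplete last block has bounded expected cost. This proves (a).

(b) Let $t\le n$. Given $\psi$, let the opponent switch after each history $h$ of length $t$ to a strategy that guarantees $V_{n-t}(\sigma^h)-|\sigma^h|$. By (9) and (17), the last $n-t$ stages then cost at least $(n-t)\rho-C\sigma(v)$ against every policy. Comparison with (26) yields

$$J_t(\sigma,\pi_n,\psi)\le t\rho+C\sigma(v).$$

Since $J_t(\sigma,\cdot,\psi)$ is continuous on $F$, any weak limit point $\pi_*$ of $(\pi_n)$ has the required property.

(c) Suppose that $\psi$ guarantees $V_n(\tau)-1$ for a probability structure $\tau$. As in the proof of Lemma 3(d), for every $f$ and $t\le n$,

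$$V_n(\tau)-1\le J_t(\tau,f,\psi)+\sum_{h\in H_t(f)}V_{n-t}(\tau^h).$$

By (9) and (17), $J_t(\tau,f,\psi)\ge t\rho-C\tau(v)$.

Divide time into blocks of lengths $1,2,4,\dots$. If a block begins after the public history $h$ and $\sigma^h\ne0$, let $\psi_*$ use such a strategy for $\tau=\sigma^h/|\sigma^h|$, with $n$ the length of the block. By (9), each block, complete or not, loses at most $C\sigma(v)$ relative to $\rho$ per stage. The first $t$ stages meet at most $1+\log_2t$ blocks, which proves (c). ■

**Corollary 9** *In the model of Section 2, let all spaces be finite. Suppose that for any $k,k'\in\mathcal K$ there is a state $x$ with $p(x|k)p(x|k')>0$. Then, for every cost and all signal kernels, the game has a uniform value $\rho$ that is independent of the initial structure, and $V_n(\sigma)/n=\rho+O(1/n)$. In particular, both conjectures of Mertens hold for these games.*

**Proof.** By finiteness, $\min\ell(k,k')>0$. Thus Assumptions 1 and 2 hold with a constant $v$. Apply Theorems 7 and 8. ■

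The hypothesis of Corollary 9 holds whenever all transition probabilities are positive. It therefore holds on an open dense set of finite transition laws.

## 6 REMARKS AND AN EXAMPLE

**Remark 10** The opponent's knowledge of the controller's information is used in Lemma 6, where both $\mu_h$ and $w_h$ depend on $h$. Without it, Theorem 7 is false for every $\beta>0$.

Take $X=\{0,1,2\}$, $A=B=\{1,2\}$ and $v\equiv2$. The next state is $b$ with probability $\beta$ and $0$ otherwise, so (4) holds. Say that an *alarm* occurs if $x\notin\{0,b\}$, and let

$$c(x,a,b)=-\mathbf 1\{a=b\}-\mathbf 1\{\text{alarm}\}.$$

After the actions, the controller is told $b$ if an alarm occurs, and nothing otherwise. The opponent observes only his own actions.

If $x_0=0$, he can choose $b$ by a fair coin and repeat it. No alarm occurs, and he guarantees $-1/2$ per stage.

Now let $x_0$ be $1$ with probability $\beta$ and $0$ otherwise. Put $b_{-1}=1$ and $s=1/(2-\beta)$. The controller starts with action $1$ with probability $s$. She keeps her action except after an alarm, when she adopts the announced one. Against any fixed sequence $(b_t)$ we have $P(a_t=b_{t-1})=s$ for all $t$, because $\beta+(1-\beta)(1-s)=s$. The expected cost of stage $t$ is $-s$ if $b_t=b_{t-1}$, and $-(1-s)-\beta\le-s$ otherwise.

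The two $n$-stage values therefore differ by at least $n(s-\frac12)$.

**Remark 11** For completely observed processes, GMM propose uniform geometric ergodicity as a substitute for (1). It is not a substitute here, as an example of the type given by Kaijser (1975) shows.

Let $\xi_1,\xi_2,\dots$ be independent fair bits. Put $x_t=(\xi_{t-1},\xi_t)$ and $y_t=\xi_{t-1}+\xi_t \bmod 2$. The cost is $\mathbf 1\{a_t\ne\xi_t\}$, and the opponent has only one action. Every two-step transition law is uniform. Yet $V_n=0$ if $x_0$ is known, and $V_n=n/2$ if $x_0$ is uniformly distributed.

**Example 12** *An autoregression with an adversarial coefficient.* The following is a partially observed minimax version of the example in GMM. Let $X=[0,\infty)$ and

$$x_{t+1}=g(a_t,b_t)\,x_t+\xi_t,\qquad 0\le g\le\alpha,\quad 0<\alpha<\tfrac12,$$

where $g$ is measurable and the $\xi_t$ are independent and uniform on $[0,1]$. Take $v(x)=1+x$ and any measurable cost with $|c|\le v$. The controller may see any quantized noisy reading of $x_t$. The opponent may see, in addition, a second reading or the state itself.

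For $s,s'\ge0$, the $v$-distance between the uniform laws on $[s,s+1]$ and $[s',s'+1]$ equals $\min(|s-s'|,1)(s+s'+3)$. With $S=x+x'$, it follows that

$$\|p_k-p_{k'}\|_v\le\alpha S+3\min(\alpha S,1)\le\frac{4\alpha}{1+2\alpha}(S+2).$$

The last inequality is checked at $S=0$, at $S=1/\alpha$, and by comparing slopes beyond that point. So Assumption 2 holds with $\beta=4\alpha/(1+2\alpha)<1$, and Theorems 7 and 8 apply with constants depending only on $\alpha$.

**Remark 13** The order $1/n$ for $V_n/n-\rho$ cannot be improved. Already for an uncontrolled two-state chain, $V_n-n\rho$ can have a nonzero limit. We do not obtain an analogue of the geometric rate that GMM give for completely observed processes. Nor do we treat uncountable public signals or infinitely many actions of the less informed player.
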